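# A Single-Mode Derivation of the Large-$N$ Conductance of Normal–Superconducting Chaotic Junctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a chaotic cavity joined by ideal leads to a normal electrode and to a perfectly Andreev-reflecting superconductor. Argaman and Zee obtained its conductance, to leading order in the number of modes, by summing planar diagrams. We prove their formulas by a shorter argument, for the circular orthogonal ensemble and for the two unitary-ensemble models of broken symmetry. Two conservation laws express the conductance through the intensities arriving at the superconductor. Each intensity is found by detaching a single mode from the superconductor and inverting a $2\times2$ matrix. The only averages needed are those of one random unit vector, and no diagrams or eigenvalue densities appear. The error in the mean conductance is $O(e^2/h)$, uniformly in the widths of the leads.

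## I. INTRODUCTION

A superconductor returns an electron at the Fermi energy as a hole. If the adjoining normal conductor is time-reversal symmetric, the hole remains coherent with the electron, and their interference alters the conductance at leading order in the number $N$ of modes. Argaman and Zee [1] computed this effect for a chaotic cavity with leads of arbitrary widths. They determined the large-$N$ couplings of the unitary group, summed them into a self-energy and a vertex, and then summed a ladder of vertices. Brouwer and Beenakker [2] developed a related diagrammatic method which reaches the next order.

The shortest rigorous route that we know of goes through the transmission eigenvalues $\tau_j$. With time-reversal symmetry, the conductance is proportional to $\sum_j\tau_j^2/(2-\tau_j)^2$ [3]. One derives the joint law of the $\tau_j$, finds its limiting density (Wachter's law [4]), and integrates; see Refs. [5–7]. The difficulty there lies in obtaining the density. Moreover, once the symmetry is broken the conductance is no longer a function of the $\tau_j$ alone, and a separate theory is needed, such as diagrams or the freeness of a unitary matrix from its transpose [8]. Nazarov's circuit theory [7,9] gives the answer quickly, but it starts from quasiclassical Green's functions, and its derivation from the circular ensemble uses diagrams again [10].

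Here we work directly with the scattering amplitudes. Detach one mode from the superconductor and let it run to a normal electrode. It is then statistically equivalent to every other normal mode, so we know what flows out through it. Reattaching it is a $2\times2$ problem. Conservation laws then give one quadratic and one linear equation, with or without the symmetry (in the latter case only the linear one is needed).

The formulas are those of Ref. [1]; what we offer is the proof. Removing one index by a resolvent identity is the classical device of Marchenko and Pastur and of Silverstein and Bai [11]. The extra open mode recalls Büttiker's fictitious probe [12], and the two balance equations play the role of the conservation rules of circuit theory [9]. We have not seen these ideas combined in this way.

The result is stated below. Section II treats the opening of a mode, section III obtains the conductance, and section IV concludes. The Catalan couplings of Ref. [1] are not used, but a short proof of them is recalled in the appendix.

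### Preliminaries

Lead 1 has $W_1\ge1$ modes and ends on the superconductor. Lead 2 has $W_2\ge1$ modes and ends on the normal electrode. Put $N=W_1+W_2$, $p=W_1/N$ and $q=1-p$ (our $p$ is the $n_s$ of Ref. [1]). Electrons and holes are scattered by the unitary matrices

$$
S=\begin{pmatrix} r&t'\\ t&r'\end{pmatrix},\qquad
S_h=\begin{pmatrix} r_h&t_h'\\ t_h&r_h'\end{pmatrix},
$$

where $r$ and $r_h$ are $W_1\times W_1$. A star denotes entrywise conjugation, and $\langle\cdots\rangle$ the ensemble average. As in Ref. [1], there are two situations.

* **(a) Symmetric case.** $S$ belongs to the circular orthogonal ensemble, that is, $S=VV^T$ with $V$ Haar unitary, and $S_h=S^*$.
* **(b) Broken symmetry.** $S$ is Haar unitary. Either $S_h=S^*$ (magnetic field), or $S_h$ is an independent Haar unitary (large excitation energy).

Each Andreev reflection has amplitude $i$. The electron-to-hole matrix and the conductance are

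$$
T=i\,t_h(1+rr_h)^{-1}t',\qquad \sigma_{NS}=\frac{4e^2}{h}\,g,\qquad g=\operatorname{tr}TT^\dagger .
\tag{1}
$$

The inverse always exists in case (a), where $r_h=r^\dagger$. It exists almost surely in case (b), since $\det(1+rr_h)$ is real-analytic on a connected group and is nonzero at $S=S_h=1$.

**Theorem.** *In case (a),*

$$
\langle g\rangle=\frac N2\left(1-\frac1{\sqrt{1+4pq}}\right)+O(1),
\tag{2}
$$

*and $\langle T\rangle$ is the identity matrix times $if_0+O(1/W_2)$, where*

$$
f_0=\frac{\sqrt{1+4pq}-1}{2q}.
\tag{3}
$$

*In case (b),*

$$
\langle g\rangle=N\,\frac{p(1-p)}{1+p}+O(1).
\tag{4}
$$

*In both cases the variance of $g$ is $O(W_2)$. All implied constants are absolute.*

The leading-order statements, which are those of Ref. [1], are established by the end of section III B. Section III C only sharpens the error in the mean.

We shall follow two quantities,

$$
f=\frac{\operatorname{tr}(-iT)}{W_2},\qquad y=\frac{\operatorname{tr}TT^\dagger}{W_2}=\frac{g}{W_2}.
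$$

We write $X\simeq Y$ when $\langle\|X-Y\|^2\rangle=O(1/W_2)$, with the operator norm for matrices. By the triangle inequality, such relations may be added, multiplied by bounded quantities, and averaged over modes. We shall see that $\|T\|\le1$, so the theorem is trivial for bounded $W_2$, and we assume $W_2\ge8$.

## II. OPENING A SINGLE MODE

### A. Two conservation laws

Call a mode *closed* if it ends on the superconductor and *open* otherwise. Let $P$ project on the closed modes, let $\sigma_x,\sigma_y$ be Pauli matrices in electron–hole space, and put $\mathcal S=\operatorname{diag}(S,S_h)$. An injected wave $v$ produces an outgoing wave $b=\mathcal S(v+i\sigma_xPb)$. Thus

$$
b=\Psi v,\qquad \Psi=(\mathcal S^\dagger-i\sigma_xP)^{-1}.
\tag{5}
$$

The inverse exists when $\det(1+rr_h)\ne0$. If $Pv=0$, then $\|b\|^2=\|v\|^2+\|Pb\|^2$. Hence *the restriction of $\Psi$ to the open modes is unitary*.

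Inject electrons through lead 2, and let $E$ and $H$ be the $W_1\times W_2$ matrices of electron and hole amplitudes arriving at the superconductor. They satisfy $E=t'+irH$ and $H=ir_hE$, so $(1+rr_h)E=t'$. The holes leaving through lead 2 have amplitudes $it_hE=T$. In particular $T$ is a block of a unitary matrix, and $\|T\|\le1$.

The identity $r_h^\dagger r_h+t_h^\dagger t_h=1$ gives

$$
T^\dagger T=E^\dagger E-H^\dagger H .
\tag{6}
$$

In case (a) we also have $r_h=r^\dagger$ and $t_h=t'^\dagger$, so that

$$
-iT=t'^\dagger E=E^\dagger(1+rr^\dagger)E=E^\dagger E+H^\dagger H .
\tag{7}
$$

Thus $-iT\ge0$ and $0\le f\le1$ in that case.

Let $e_a$ and $h_a$ be the squared norms of row $a$ of $E$ and of $H$. These are the electron and hole intensities in the closed mode $a$. Taking traces,

$$
W_2\,y=\sum_a(e_a-h_a),\qquad\text{and in case (a)}\qquad W_2\,f=\sum_a(e_a+h_a).
\tag{8}
$$

It remains to find $e_a$ and $h_a$.

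### B. The opened junction

Fix a closed mode $a$, with projector $P_a$, and open it, keeping the same $S$ and $S_h$. Tildes refer to this new junction, which has $M=W_2+1$ open modes. Its electron-to-electron and electron-to-hole blocks on the open modes are the $M\times M$ matrices $\tilde R$ and $\tilde T$. The resolvent identity applied to Eq. (5) reads

$$
\Psi=\tilde\Psi+i\,\tilde\Psi\sigma_xP_a\Psi .
\tag{9}
$$

This has two consequences.

First, $\Psi-\tilde\Psi$ has rank at most 2. If $T$ is padded with a zero row and column, then $T$ and $\tilde T$ are contractions whose difference has rank at most 4. Therefore

$$
\tilde f=f+O(1/W_2),\qquad \tilde y=y+O(1/W_2).
\tag{10}
$$

Second, let $B$ be the $2\times W_2$ matrix formed by row $a$ of $E$ and row $a$ of $H$. It is a block of $\Psi$, and Eq. (9) restricted to that block is

$$
(1+K)B=\tilde B,\qquad K=-i\,\tilde\Psi_{aa}\,\sigma_x .
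\tag{11}
$$

Here $\tilde\Psi_{aa}$ is the $2\times2$ block of mode $a$. The rows of $\tilde B$ are row $a$ of $\tilde R$ and row $a$ of $\tilde T$, with the diagonal entries deleted. Their squared norms are

$$
\tilde e=(\tilde R\tilde R^\dagger)_{aa}-|\tilde R_{aa}|^2,\qquad
\tilde h=(\tilde T\tilde T^\dagger)_{aa}-|\tilde T_{aa}|^2 .
\tag{12}
$$

By unitarity on the open modes, $\|K\|\le1$ and $\|\tilde B\|\le1$.

### C. All open modes are alike

Let $U$ be a unitary matrix acting only on the $M$ open modes. In all our ensembles, the substitution $(S,S_h)\to(USU^T,U^*S_hU^\dagger)$ preserves the law. By Eq. (5) it sends

$$
\tilde R\to U\tilde RU^T,\qquad \tilde T\to U^*\tilde TU^T ,
$$

and it leaves $\tilde f$ and $\tilde y$ unchanged. Choose $U$ Haar distributed and independent of $(S,S_h)$. Its row $a$ is then a uniform unit vector $u\in\mathbb C^M$, and the $aa$ entries in Eq. (12) become quadratic forms in $u$.

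The fourth moments of $u$ are

$$
\langle u_iu_ju_k^*u_l^*\rangle=\frac{\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}}{M(M+1)},
$$

as one sees by normalizing a Gaussian vector. For any fixed $Z$ with $\|Z\|\le1$, they give

$$
\Big\langle\Big|u^\dagger Zu-\frac{\operatorname{tr}Z}M\Big|^2\Big\rangle\le\frac1M,\qquad
\big\langle|u^TZu|^2\big\rangle\le\frac2M .
\tag{13}
$$

Apply the first bound to $\tilde T$, $\tilde T\tilde T^\dagger$ and $(\tilde R\tilde R^\dagger)^T$, and the second to $\tilde R$. Unitarity gives $\operatorname{tr}\tilde R\tilde R^\dagger=M(1-\tilde y)$. With Eqs. (10) and (12), we obtain

$$
\tilde T_{aa}\simeq if,\qquad \tilde R_{aa}\simeq0,\qquad
\tilde e\simeq1-y,\qquad \tilde h\simeq y-|f|^2 .
\tag{14}
$$

In these relations $f$ and $y$ are still random. We have not assumed that they are self-averaging; this will follow.

## III. THE CONDUCTANCE

### A. The symmetric case

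Since $S_h=S^*$, the matrix $\tilde\Psi$ is unchanged by $X\to\sigma_yX^*\sigma_y$, as is clear from Eq. (5). Writing $\rho=\tilde R_{aa}$ and $\alpha=-i\tilde T_{aa}$, we have $\alpha\ge0$ by Eq. (7) for the opened junction, and

$$
\tilde\Psi_{aa}=\begin{pmatrix}\rho&i\alpha\\ i\alpha&\rho^*\end{pmatrix},\qquad
K=\begin{pmatrix}\alpha&-i\rho\\ -i\rho^*&\alpha\end{pmatrix}.
$$

Thus $K+K^\dagger\ge0$, which implies $\|(1+K)^{-1}\|\le1$. By Eq. (14), $K\simeq f$ (times the identity), and so

$$
\|(1+K)^{-1}-(1+f)^{-1}\|\le\|K-f\|\simeq0 .
$$

Closing the mode therefore just divides its amplitudes by $1+f$. Equations (11) and (14) give

$$
e_a\simeq\frac{1-y}{(1+f)^2},\qquad h_a\simeq\frac{y-f^2}{(1+f)^2}.
\tag{15}
$$

Insert these in the conservation laws (8) and divide by $N$:

$$
qf\simeq p\,\frac{1-f}{1+f},\qquad qy\simeq p\,\frac{1-2y+f^2}{(1+f)^2}.
\tag{16}
$$

The first relation says that $qf^2+f-p\simeq0$. This polynomial equals $(f-f_0)[1+q(f+f_0)]$, and the bracket is at least 1. Hence $f\simeq f_0$.

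The second relation is linear in $y$. We may now replace $f$ by $f_0$ in it, obtaining

$$
\big[q(1+f_0)^2+2p\big]\,y\simeq p(1+f_0^2).
$$

Because $qf_0^2+f_0=p$, the bracket equals $(1+f_0)(1+2qf_0)$ and the right side equals $(1+f_0)f_0$. Thus

$$
y\simeq y_0=\frac{f_0}{1+2qf_0},\qquad
qy_0=\frac12\left(1-\frac1{\sqrt{1+4pq}}\right).
\tag{17}
$$

Since $g=W_2y=Nqy$, this proves Eq. (2) with a mean-square error $O(W_2)$.

The two separate contributions found in Ref. [1] follow at once. The invariance of section II C, applied to the original junction, shows that $\langle T\rangle$ is $i\langle f\rangle$ times the identity. The direct term $\operatorname{tr}\langle T\rangle\langle T\rangle^\dagger$, known as the giant backscattering peak [13], and the remaining diffuson term are therefore, to leading order,

$$
Nqf_0^2=N(p-f_0),\qquad
Nq(y_0-f_0^2)=Nq^2\,\frac{f_0(1-f_0^4)}{1+2f_0-f_0^2}.
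$$

The last equality uses $q=(1-f_0)/(1+f_0^2)$.

### B. Broken symmetry

Here $K$ is small, and we only have to check that $1+K$ is rarely close to singular. The law is now also preserved by $(S,S_h)\to(US,U^*S_h)$, which sends $\tilde\Psi\to\operatorname{diag}(U,U^*)\tilde\Psi$.

Take the two columns of $\tilde\Psi$ belonging to mode $a$, restricted to the open modes, and let $V_e$ and $V_h$ be their $M\times2$ electron and hole parts. After the substitution, the rows of $\tilde\Psi_{aa}$ are $u^TV_e$ and $u^\dagger V_h$. Let $\Pi$ project on a four-dimensional subspace containing the columns of $V_e^*$ and $V_h$. For every unit vector $\xi\in\mathbb C^2$,

$$
|u^TV_e\xi|^2+|u^\dagger V_h\xi|^2\le\|\Pi u\|^2\big(\|V_e\xi\|^2+\|V_h\xi\|^2\big)=\|\Pi u\|^2 .
$$

So $\kappa^2=\|K\|^2$ is stochastically dominated by $x=\|\Pi u\|^2$, which has the beta density proportional to $x^3(1-x)^{M-5}$. For $M\ge9$,

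$$
\Big\langle\frac{x}{(1-x)^4}\Big\rangle=\frac{4(M-1)(M-2)(M-3)}{(M-5)(M-6)(M-7)(M-8)}=O(1/W_2).
\tag{18}
$$

By Eq. (11), both $|e_a-\tilde e|$ and $|h_a-\tilde h|$ are at most

$$
(1-\kappa)^{-2}-1\le\frac{8\kappa}{(1-\kappa^2)^2}\simeq0 .
$$

Also $|f|\simeq|\tilde T_{aa}|\le\kappa\simeq0$. Equation (14) now gives $e_a\simeq1-y$ and $h_a\simeq y$, and the first law in Eq. (8) becomes

$$
qy\simeq p(1-2y),\qquad\text{that is,}\qquad y\simeq\frac p{1+p}.
\tag{19}
$$

This proves Eq. (4) with a mean-square error $O(W_2)$. The leading-order results and the variance bound are now established in all cases.

### C. The error in the mean

The errors above are of order $W_2^{-1/2}$, but their first-order parts average to zero. Put $\Lambda=\tilde B\tilde B^\dagger$. Then $e_a$ and $h_a$ are the diagonal entries of

$$
\Phi(K,\Lambda)=(1+K)^{-1}\Lambda(1+K^\dagger)^{-1}.
$$

We use Eqs. (10) and (12), together with the exact averages $\langle u^\dagger Zu\rangle=\operatorname{tr}Z/M$ and $\langle u^TZu\rangle=0$.

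In case (a), $K$ and $\Lambda$ have variances $O(1/W_2)$. For $K$ and the diagonal of $\Lambda$, this follows from Eq. (14) with $f\simeq f_0$ and $y\simeq y_0$. The off-diagonal entry of $\Lambda$ is $(\tilde R\tilde T^\dagger)_{aa}-\tilde R_{aa}\tilde T_{aa}^*$, which is $\simeq0$ by the second bound in Eq. (13). The second derivatives of $\Phi$ are bounded on the convex set where $K+K^\dagger\ge0$ and $\|K\|,\|\Lambda\|\le1$. Taylor's formula about the means therefore gives

$$
\langle\Phi(K,\Lambda)\rangle=\Phi(\langle K\rangle,\langle\Lambda\rangle)+O(1/W_2).
$$

Up to $O(1/W_2)$, we have $\langle K\rangle=\langle f\rangle$, $\langle\tilde e\rangle=1-\langle y\rangle$ and $\langle\tilde h\rangle=\langle y\rangle-\langle f\rangle^2$. So Eq. (16) holds for the numbers $\langle f\rangle$ and $\langle y\rangle$ with error $O(1/W_2)$.

In case (b),

$$
\|\Phi-\Lambda+K\Lambda+\Lambda K^\dagger\|\le\frac{3\kappa^2}{(1-\kappa)^2},
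$$

and the right side has mean $O(1/W_2)$ by Eq. (18). Reversing the sign of column $a$ in both $S$ and $S_h$ preserves the law, fixes $\Lambda$ and reverses $K$. The terms linear in $K$ thus have mean zero. Up to $O(1/W_2)$, we have $\langle\tilde e\rangle=1-\langle y\rangle$ and $\langle\tilde h\rangle=\langle y\rangle$. So Eq. (19) holds for $\langle y\rangle$ with error $O(1/W_2)$.

Solving the same equations as before completes the proof of the theorem. ∎

## IV. CONCLUSIONS AND OUTLOOK

The difference between Eqs. (2) and (4) has a single source. With time-reversal symmetry, a particle sent into the cavity through one mode returns in that same mode, Andreev-converted, with amplitude close to $if_0$. Without the symmetry this amplitude vanishes at leading order. The factor $1/(1+f)$ in Eq. (15) accounts for all repetitions of this return. It takes the place of the self-energy, and conservation of charge takes the place of the vertex and ladder sums.

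We have treated one cavity with ideal leads, with the symmetry either intact or fully broken. The argument bounds the $O(1)$ correction without evaluating it, and its variance bound is weaker than the universal fluctuations computed in Ref. [2]. A tunnel barrier would change the $2\times2$ matrix that closes a mode, which suggests that the method extends to non-ideal leads. We have not carried this out.

## APPENDIX

For completeness we prove the large-$N$ rule for the couplings of Ref. [1]. This argument is not new: it combines Samuel's recursion with Weingarten's triangularity observation [14], as presented by Collins and Matsumoto [15].

For Haar unitary $S$ and $N\ge n$, invariance gives the standard expansion [15, Lemma 2.1]

$$
\Big\langle\prod_{l=1}^nS_{i_la_l}S^*_{j_lb_l}\Big\rangle
=\sum_{u,v}C(u^{-1}v)\prod_{l=1}^n\delta_{i_l\,j_{u(l)}}\,\delta_{a_l\,b_{v(l)}},
$$

where $u,v$ run over permutations of $n$ letters and $C$ depends only on cycle type. Let $c_1=1$ and $c_k=\sum_{j=1}^{k-1}c_jc_{k-j}$ be the Catalan numbers. The rule is that, for a fixed permutation $\pi$ with cycle lengths $k_1,\dots,k_\ell$,

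$$
w(\pi):=N^{2n-\ell}C(\pi)=\prod_{j=1}^\ell(-1)^{k_j-1}c_{k_j}+O(N^{-2}).
\tag{A1}
$$

Take $i_l=l$ and $j_l=\pi(l)$ for all $l$, take $a_l=b_l=l$ for $l<n$, and sum over $a_n=b_n$. Unitarity gives

$$
NC(\pi)+\sum_{m<n}C\big(\pi\,(m\,n)\big)=\delta_{\pi(n),n}\,C(\pi'),
$$

where $\pi'$ is $\pi$ with the fixed point $n$ removed, and $C(\emptyset)=1$. The transposition $(m\,n)$ either splits the cycle containing $n$ or joins it to another cycle. Hence

$$
w(\pi)+\sum_{\rm split}w\big(\pi\,(m\,n)\big)+N^{-2}\sum_{\rm join}w\big(\pi\,(m\,n)\big)=\delta_{\pi(n),n}\,w(\pi').
$$

These equations, for permutations of at most $n$ letters, form a finite linear system. At $N=\infty$ it is triangular with unit diagonal, when ordered by increasing number of letters and then by decreasing number of cycles. The product in Eq. (A1) solves this limiting system, by the recursion for $c_k$. The coefficients are perturbed by $O(N^{-2})$, and so is the solution. This proves Eq. (A1).

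## REFERENCES

[1] N. Argaman and A. Zee, Phys. Rev. B **54**, 7406 (1996); cond-mat/9603136.

[2] P. W. Brouwer and C. W. J. Beenakker, J. Math. Phys. **37**, 4904 (1996); cond-mat/9604059.

[3] C. W. J. Beenakker, Phys. Rev. B **46**, 12841 (1992). Equation (7) is a matrix form of the reduction made there.

[4] K. W. Wachter, Ann. Statist. **8**, 937 (1980). For products of projections, see B. Collins, math/0406560, and D. Kunisky, arXiv:2301.09543.

[5] H. U. Baranger and P. A. Mello, Phys. Rev. Lett. **73**, 142 (1994); R. A. Jalabert, J.-L. Pichard and C. W. J. Beenakker, Europhys. Lett. **27**, 255 (1994).

[6] C. W. J. Beenakker, Rev. Mod. Phys. **69**, 731 (1997).

[7] M. Vanević and W. Belzig, Phys. Rev. B **72**, 134522 (2005); cond-mat/0412320.

[8] J. A. Mingo and M. Popa, arXiv:1411.6173.

[9] Yu. V. Nazarov, Phys. Rev. Lett. **73**, 1420 (1994); cond-mat/9811155.

[10] N. Argaman, Europhys. Lett. **38**, 231 (1997); cond-mat/9608084.

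[11] V. A. Marchenko and L. A. Pastur, Math. USSR Sb. **1**, 457 (1967); J. W. Silverstein and Z. D. Bai, J. Multivariate Anal. **54**, 175 (1995).

[12] M. Büttiker, Phys. Rev. B **33**, 3020 (1986).

[13] C. W. J. Beenakker, J. A. Melsen and P. W. Brouwer, Phys. Rev. B **51**, 13883 (1995).

[14] D. Weingarten, J. Math. Phys. **19**, 999 (1978); S. Samuel, J. Math. Phys. **21**, 2695 (1980).

[15] B. Collins and S. Matsumoto, arXiv:1701.04493.
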